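# On the Possible Limits of Bayes Estimates in the Discrete Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that, under each θ in a set S of strictly positive probabilities on the integers, the posterior converges to point mass at a strictly positive Tθ. Then T is of the first Baire class, and is cyclically monotone among probabilities with proportional tails. For σ-compact S, under a regularity condition, every such T occurs, and the prior can be a countable mixture of Dirichlet priors. In particular, two distinct strictly positive probabilities can each be mistaken for the other if and only if their tails are not proportional. There is also an inconsistent prior, with full support, whose posterior converges under every sampling distribution.

## 1. Introduction.

Freedman and Diaconis (1983) exhibit two probabilities θ and φ on the integers, equal except at finitely many places, and a prior under which a long sample from θ is taken for a sample from the "foil" φ. Can one prior make this mistake in both directions? More generally, which assignments of foils to sampling distributions can come from a single prior? It turns out that the mistakes obey a law, and that on many parameter sets this law is essentially the only constraint. Notation and earlier work come first.

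Let $I=\{1,2,\dots\}$, and let $\Lambda$ be the set of probabilities on $I$. The weak topology on $\Lambda$ is that of coordinatewise convergence, and also that of the $\ell^1$ norm. Let $\Lambda_+$ consist of the $\lambda$ with $\lambda(i)>0$ for all $i$. Write $\lambda(>k)=\sum_{i>k}\lambda(i)$, and define $\lambda(\ge k)$ similarly. Put $KL(\theta,\lambda)=\sum_i\theta(i)\log[\theta(i)/\lambda(i)]$. The geometric distribution $G_p$ has $G_p(i)=(1-p)p^{i-1}$.

Under $\theta^\infty$, the data $X_1,X_2,\dots$ are independent with law $\theta$. A *prior* is a probability $\mu$ on $\Lambda$. As in Freedman and Diaconis (1983), it is required to charge every nonempty open set. For a finite string $x$, put
$$\lambda^\infty(x)=\prod_m\lambda(x_m),\qquad P_\mu(x)=\int\lambda^\infty(x)\,\mu(d\lambda).$$
The posterior after $n$ observations is $\mu^{(n)}$. Call $\mu$ *consistent at* $\theta$ if $\mu^{(n)}\to\delta_\theta$ weakly, $\theta^\infty$-almost surely. The *cuts* of $\lambda$ are the ratios $\lambda(i)/\lambda(\ge i)$, and a prior is *tail-free* if it makes them independent. An example is the Dirichlet prior $D(\alpha)$, for a strictly positive finite measure $\alpha$.

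Doob (1949) proved consistency at $\mu$-almost all $\theta$. Schwartz (1965) proved it at any $\theta$ for which $\mu\{\lambda:KL(\theta,\lambda)<\varepsilon\}>0$ for all $\varepsilon>0$. In the present setting, this covers every $\theta$ with finite support. Freedman (1963) found a prior which mistakes one particular geometric distribution for another, and Freedman (1965) showed that inconsistency is the rule in the sense of category. Diaconis and Freedman (1986) treat a location problem, and Linero (2026) computes the wrong limits of some Dirichlet mixtures with continuous data. Bariletto and Walker (2025) give a necessary condition for Hellinger inconsistency at a fixed density satisfying Schwartz's condition. The relations among the errors which an arbitrary prior makes at different sampling distributions do not seem to have been studied.

The first result says that only point masses need be considered.

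**PROPOSITION 1.** *Let $\mu$ be a prior and $\theta\in\Lambda_+$. Suppose $\mu^{(n)}$ converges weakly, in $\theta^\infty$-probability, to a possibly random probability on $\Lambda$. Then the limit is $\delta_\phi$ for a nonrandom $\phi$.*

Attention will be confined to strictly positive foils. Let $S$ be a nonempty subset of $\Lambda_+$, and let $T:S\to\Lambda_+$. Say that $\mu$ *realizes* $T$ if $\mu^{(n)}\to\delta_{T\theta}$ under $\theta^\infty$ for every $\theta\in S$. This may hold in probability or almost surely.

Call $T$ *of the first class* if each coordinate $\theta\mapsto T\theta(i)$ is a pointwise limit of continuous functions on $S$. Two probabilities have *proportional tails* if their ratio is eventually constant. Suppose $\theta_1,\dots,\theta_r\in S$ have proportional tails. Choose $c_j>0$ so that the measures $v_j=c_j\theta_j$ agree except at finitely many places, and put $v_{r+1}=v_1$. Call $T$ *monotone* if, for every such cycle,

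$$\sum_{j=1}^r\sum_i\,[v_{j+1}(i)-v_j(i)]\,\log T\theta_j(i)\le 0. \tag{1}$$

Only finitely many terms are nonzero. Condition (1) is cyclic monotonicity, in the sense of convex analysis, for the map $v\mapsto\log T\theta$.

**PROPOSITION 2.** *If a prior realizes $T:S\to\Lambda_+$ in probability, then $T$ is monotone and of the first class.*

The main result is a converse. A *$k$-slice* of $S$ consists of the $\theta\in S$ which have a given conditional distribution on $\{k+1,k+2,\dots\}$. It is identified with a subset of $R^k$ by the coordinates

$$h_\theta=(\theta(1),\dots,\theta(k))/\theta(>k). \tag{2}$$

Either of two regularity conditions will do.

**(A)** Every slice of $S$ is convex, and open in its affine hull. A single point qualifies.

**(B)** $S$ is a countable union of compact sets, on each of which $T$ is continuous.

If $S$ is countable, (B) holds for every $T$. Any σ-compact subset of $\Lambda_+$ can be enlarged to one satisfying (A), by adjoining all members of $\Lambda_+$ whose tails are proportional to that of one of its points. Another σ-compact set satisfying (A) consists of all $\theta$ with $\inf_i\theta(i)/\alpha(i)>0$ and $\sup_i\theta(i)/\beta(i)<\infty$, for given $\alpha,\beta\in\Lambda_+$.

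**PROPOSITION 3.** *Let $S\subset\Lambda_+$ be σ-compact, let $T:S\to\Lambda_+$, and assume (A) or (B). The following are equivalent.*

*(i) Some prior realizes $T$ in probability.*

*(ii) $T$ is monotone and of the first class.*

*(iii) Some countable mixture of Dirichlet priors realizes $T$ almost surely.*

Freedman and Diaconis showed that a countable mixture of Dirichlet priors can be inconsistent. By Proposition 3, on these parameter sets such mixtures can realize any $T$ that a prior can. Here are four consequences of Propositions 2 and 3.

(a) *Distinct $\theta,\phi\in\Lambda_+$ can each be mistaken for the other, by one prior, if and only if their tails are not proportional.* If the tails are not proportional, (1) imposes no restriction. If $\theta(i)=c\phi(i)$ for all large $i$, the left side of (1) for the interchange is $KL(\theta,\phi)+c\,KL(\phi,\theta)>0$. So the mistake in the 1983 example cannot be made in both directions.

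(b) *Let $f$ map $(0,1)$ into itself. There is a prior whose posterior converges to point mass at $G_{f(p)}$ under $G_p$, for all $p$, if and only if $f$ is of the first Baire class.* Indeed, the slices are single points. For instance, one prior takes every $G_p$ for $G_{1-p}$.

(c) Let $S$ be the set of members of $\Lambda_+$ which agree with a given one for $i\ge10$. Define $T\theta\in S$ by making $T\theta(i)$ proportional to $\theta(i)^b$ for $i\le 9$. *This $T$ can be realized if and only if $b\ge0$.* Indeed, taking $v_j=\theta_j$, the left side of (1) is $-b\sum_jKL(\theta_{j+1},\theta_j)$. A Bayesian can exaggerate the differences among the first nine cells, or understate them, but cannot systematically reverse them.

(d) *Mistakes are not isolated.* Suppose $\mu$ takes $\theta$ for $\phi$, both being in $\Lambda_+$, and suppose $\phi(i)>\theta(i)$. Let $\theta'=(\theta+t\delta_i)/(1+t)$, where $t>0$ and $\theta'(i)<\phi(i)$. Then $\mu$ is inconsistent at $\theta'$. Otherwise, (1) would give $t\log[\phi(i)/\theta'(i)]\le0$.

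Informally, the tail of the sample can be used to select the beliefs with which the center is read. If two probabilities have proportional tails, their samples can be arranged to have identical tails. They then select the same beliefs, and the likelihood forces (1). If the tails are not proportional, the samples differ arbitrarily far out, and the prior can attach as much importance to this difference as it likes.

The geometric example in (b) says nothing about the posterior under other distributions, where it might oscillate. One may therefore ask whether a posterior which always settles down must always be right. The answer is no.

**PROPOSITION 4.** *There is a prior $\mu$ such that, for every $\theta\in\Lambda$, the posterior converges $\theta^\infty$-almost surely to a point mass in $\Lambda$. Under $G_{1/2}$, the limit is point mass at $G_{1/e}$.*

Propositions 1 and 2 are proved in Section 2, Proposition 3 in Sections 3 and 4, and Proposition 4 in Section 5.

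## 2. Two inequalities.

The posterior depends on the data through the vector $y$ of counts. Write
$$\lambda^y=\prod_i\lambda(i)^{y_i},\qquad Z(y)=\int\lambda^y\,\mu(d\lambda),\qquad \mu_y(d\lambda)=\lambda^y\mu(d\lambda)/Z(y).$$
Both lemmas reflect the convexity of $\log Z$, which is familiar from exponential families; see Brown (1986).

The first lemma shows that the posterior is seldom in doubt. For a related use of small perturbations of the data, see Montanari (2008).

**LEMMA 1.** *Let $V_i(y)$ be the variance of $\lambda(i)$ under $\mu_y$. With the other counts held fixed, $\sum_{y_i=0}^\infty V_i(y)\le1$.*

PROOF. Let $p(y)$ be the mean of $\lambda(i)$ under $\mu_y$, and let $y^+$ be $y$ with $y_i$ increased by one. The second moment is $p(y)p(y^+)$. So
$$0\le V_i(y)=p(y)[p(y^+)-p(y)]\le p(y^+)-p(y).$$
The sum telescopes. □

The second lemma compares two samples with the same tail.

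**LEMMA 2.** *Suppose $y_i=y_i'$ for $i>k$. Let $\phi\in\Lambda_+$, and let $B$ be the set of $\lambda$ with $|\log\lambda(i)-\log\phi(i)|<\varepsilon$ for all $i\le k$. If $\mu_y(B)\ge\frac12$, then*
$$\log\frac{Z(y')}{Z(y)}\ge-\log2+\sum_{i\le k}\{(y_i'-y_i)\log\phi(i)-\varepsilon|y_i'-y_i|\}.$$

PROOF. The ratio $Z(y')/Z(y)$ is at least $\int_B\prod_{i\le k}\lambda(i)^{y_i'-y_i}\,\mu_y(d\lambda)$. □

To apply the lemmas, randomize the sample size. Let $\Pi_1,\Pi_2,\dots$ be independent Poisson processes of rate one. If $v=c\theta$ with $c>0$, let $Y^v(t)$ have coordinates $\Pi_i(v(i)t)$. This is the count vector of a sample from $\theta$ whose size is Poisson with mean $ct$, independent of the observations. So, if $\mu^{(n)}$ converges in $\theta^\infty$-probability, then $\mu_{Y^v(t)}$ converges in probability to the same limit as $t\to\infty$.

PROOF OF PROPOSITION 1. The coordinates of $Y=Y^\theta(t)$ are independent. By Lemma 1,
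$$E\,V_i(Y)\le\max_m P\{Y_i=m\},$$
which tends to $0$ as $t\to\infty$, because $\theta(i)>0$. The variance of $\lambda(i)$ is a bounded, weakly continuous function of the law of $\lambda$. So it vanishes almost surely under the limit, for every $i$, and the limit is a point mass. Convergence is almost sure along a subsequence, and $\mu^{(n)}$ is symmetric in $X_1,\dots,X_n$. By the Hewitt–Savage zero-one law, the limit is nonrandom. □

PROOF OF PROPOSITION 2. The $\theta^\infty$-expectation of $\int\lambda(i)\mu^{(n)}(d\lambda)$ is continuous in $\theta$, being the expectation of a bounded function of $n$ observations. It converges to $T\theta(i)$. So $T$ is of the first class.

Take $v_1,\dots,v_r$ as in (1), agreeing beyond $k$. Build all the $Y^j=Y^{v_j}(t)$ from the same Poisson processes. Then they too agree beyond $k$. Fix $\varepsilon>0$. With probability tending to one, Lemma 2 applies for each $j$, with $y=Y^j$, $y'=Y^{j+1}$ and $\phi=T\theta_j$. Add the $r$ inequalities. The left sides sum to zero, so
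$$\sum_j\sum_{i\le k}(Y_i^{j+1}-Y_i^j)\log T\theta_j(i)\le r\log2+\varepsilon\sum_j\sum_{i\le k}|Y_i^{j+1}-Y_i^j|.$$
Divide by $t$ and let $t\to\infty$, so $Y_i^j/t\to v_j(i)$. Then let $\varepsilon\to0$ to get (1). □

## 3. Finite models.

A Bayesian with finitely many hypotheses comes to believe those which maximize the expected log likelihood; see Berk (1966). This section approximates a monotone $T$ by maximizers of that kind. Discontinuities are handled by attaching to each hypothesis a point of $S$, its *tag*. The device is similar in spirit to the recovery of first class functions from a countable set in Darji and Evans (1995).

Throughout the section, $T$ is monotone and $k$ is fixed. Let $F_1,\dots,F_k$ be nonempty compact subsets of $S$, with union $K$. Assume either that (A) holds or that $T$ is continuous on each $F_q$.

Define $h_\theta$ by (2). Let $\tau_\theta$ be the conditional distribution of $\theta$ on $\{k+1,k+2,\dots\}$, and put
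$$g_\theta=(\log T\theta(1),\dots,\log T\theta(k)).$$
Write $|\cdot|$ for the norm in $R^k$ or in $\ell^2$. Both $h_\theta$ and $\tau_\theta$ are continuous in $\theta$, and together they determine $\theta$. In particular, $C=\{\tau_\theta:\theta\in K\}$ is compact in $\ell^2$.

A *rule* is a finite nonempty set of pairs $(L,\sigma)$. Here $\sigma\in K$ is the tag, and $L$ is an affine function on $R^k$ whose slopes satisfy

$$g_\sigma(i)-1/k\le\partial_iL\le g_\sigma(i)\qquad\text{for } i\le k. \tag{3}$$

The rule *serves* $\theta\in K$ if each pair which maximizes $L(h_\theta)$ has its tag in every $F_q$ that contains $\theta$.

The next lemma deals with one slice and its neighbors. It is the only place where monotonicity is used.

**LEMMA 3.** *For each $\tau\in C$, there are a neighborhood $O_\tau$ of $\tau$ in $C$ and a rule which serves every $\theta\in K$ with $\tau_\theta\in O_\tau$.*

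PROOF. Let $S_\tau$ be the $k$-slice of $S$ determined by $\tau$, and let $G=K\cap S_\tau$. This set is compact. By (1), the pairs $(h_\theta,g_\theta)$ with $\theta\in S_\tau$ form a cyclically monotone set. Such a set lies in the subdifferential of a proper convex function $U$ (Rockafellar, 1970, Theorem 24.8). Thus $U$ is finite on the slice, and

$$U(h_\theta)\ge U(h_\sigma)+\langle g_\sigma,h_\theta-h_\sigma\rangle\qquad\text{for }\theta,\sigma\in S_\tau. \tag{4}$$

The function $\theta\mapsto U(h_\theta)$ is continuous on $G$. Under (A), this is because a finite convex function on a relatively open convex set is continuous (Rockafellar, 1970, Theorem 10.1). If instead $T$ is continuous on each $F_q$, then $g$ is bounded on $G$, and (4) gives a Lipschitz condition.

Let $R$ bound the coordinates of $h_\theta$ on $K$. Put $c=(R,\dots,R)$ and $\eta=1/(2kR)$, and let
$$V(h)=U(h)+\eta|h-c|^2.$$
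For $\sigma\in G$, choose $d_\sigma>0$ so that $|h_\theta-h_\sigma|\ge d_\sigma$ whenever $\theta\in G\cap F_q$ and $\sigma\notin F_q$. This is possible because the sets $G\cap F_q$ are compact and finite in number, and $h$ is one-to-one on $G$. Define
$$L_\sigma(h)=U(h_\sigma)+\langle g_\sigma,h-h_\sigma\rangle+\eta\{|h-c|^2-|h-h_\sigma|^2+d_\sigma^2\}.$$
This function is affine, with gradient $g_\sigma+2\eta(h_\sigma-c)$, so (3) holds. By (4),

$$L_\sigma(h_\theta)\le V(h_\theta)\qquad\text{if }\theta\in G\cap F_q\text{ and }\sigma\notin F_q. \tag{5}$$

On the other hand, $L_\sigma(h_\sigma)>V(h_\sigma)$. So the relatively open sets $\{\theta\in G:L_\sigma(h_\theta)>V(h_\theta)\}$ cover $G$. Extract a finite subcover, and let the rule consist of the corresponding pairs $(L_\sigma,\sigma)$. At any $\theta\in G$, a maximizer exceeds $V(h_\theta)$. By (5), the rule serves $\theta$.

Now consider the $\theta\in K$ which are not served. They form the union, over $q$ and over tags $\sigma\notin F_q$, of the compact sets
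$$\{\theta\in F_q: L_\sigma(h_\theta)\text{ is maximal in the rule}\}.$$
The image of this finite union under $\theta\mapsto\tau_\theta$ is compact and does not contain $\tau$. Let $O_\tau$ be its complement in $C$. □

The rules are now joined together and turned into likelihoods. The coordinates beyond $k$ are used to pick the right rule.

**LEMMA 4.** *There are an integer $\ell>k$ and a finite nonempty set $A$ of pairs $(a,\sigma)$, where $\sigma\in K$ and $a$ is a positive function on $I$ which is constant on $\{i>\ell\}$, such that*

$$a(1)+\dots+a(\ell+1)<1, \tag{6}$$

$$|a(i)-T\sigma(i)|\le1/k\qquad\text{for } i\le k, \tag{7}$$

*and the following holds: if $\theta\in F_q$ and $(a,\sigma)$ maximizes $\sum_i\theta(i)\log a(i)$ over $A$, then $\sigma\in F_q$.*

PROOF. Choose $\delta>0$ so that every open ball of radius $4\delta$ in $C$ lies in some $O_\tau$. Choose $\tau_1,\dots,\tau_p\in C$ so that each point of $C$ is within $\delta$ of one of them. Let $\mathcal R_m$ be a rule serving all $\theta\in K$ with $|\tau_\theta-\tau_m|<4\delta$. Let $u_m$ be $\tau_m$ with the coordinates beyond $\ell$ replaced by zero. Take $\ell>k$ so large that $|u_m-\tau_m|<\delta$ for all $m$.

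For each $m$ and each $(L,\sigma)\in\mathcal R_m$, put a pair $(a,\sigma)$ in $A$, where
$$\log a(i)=\begin{cases}\partial_iL&\text{for } i\le k,\\ L(0)+M\{2u_m(i)-|u_m|^2\}-M'&\text{for } i>k.\end{cases}$$
The constants $M$ and $M'$ are the same for all pairs. Then

$$\frac{1}{\theta(>k)}\sum_i\theta(i)\log a(i)=L(h_\theta)-M|\tau_\theta-u_m|^2+\{M|\tau_\theta|^2-M'\}. \tag{8}$$

The term in braces does not affect the maximization.

Choose $M$ so that $5M\delta^2$ exceeds twice the largest value of $|L(h_\theta)|$, over $\theta\in K$ and all $L$ in the $p$ rules. Given $\theta\in K$, some $m$ has $|\tau_\theta-u_m|<2\delta$. Any $m$ with $|\tau_\theta-\tau_m|\ge4\delta$ has $|\tau_\theta-u_m|>3\delta$. So a maximizer of (8) comes from an $m$ with $|\tau_\theta-\tau_m|<4\delta$, and it maximizes $L(h_\theta)$ within $\mathcal R_m$. Since $\mathcal R_m$ serves $\theta$, the last assertion of the lemma follows.

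By (3), $e^{-1/k}T\sigma(i)\le a(i)\le T\sigma(i)$ for $i\le k$. This gives (7). It also gives $\sum_{i\le k}a(i)<1$, so (6) holds when $M'$ is large. □

## 4. The construction.

In Proposition 3, (iii) plainly implies (i), and (i) implies (ii) by Proposition 2. Assume (ii).

The prior will pass through a sequence of finite models, each being discarded when an observation is too large for it. This way of moving the posterior goes back to Freedman (1963). The use of one large observation to discredit a short-tailed component is taken from Freedman and Diaconis (1983, Lemma 6).

*The models.* A *box* is a set $\{\lambda:\lambda(i)\in J_i\text{ for } i\le r\}$, the $J_i$ being open intervals with rational endpoints. Since $T$ is of the first class, the inverse image of a box is an $F_\sigma$ in $S$. It is therefore a countable union of compact sets. Under (B), these may be chosen so that $T$ is continuous on each. Collecting them for all boxes, with repetitions if need be, gives nonempty compact sets $F_1,F_2,\dots$ in $S$ such that

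$$\text{if } T\theta \text{ lies in a box } B, \text{ then } \theta\in F_q \text{ and } T(F_q)\subset B \text{ for some } q. \tag{9}$$

The sets $K_k=F_1\cup\dots\cup F_k$ increase to $S$. Apply Lemma 4 to $F_1,\dots,F_k$, obtaining $\ell_k$ and $A_k$.

For each $k$ there is an $n_k$ with the following property. If $\theta\in K_k$, then except on a set of $\theta^\infty$-probability at most $2^{-k}$,

$$\sum_{(a,\sigma)\in A_k,\ \sigma\in F_q}\ \prod_{m=1}^n a(X_m)\ \ge\ \Big(1-\frac1k\Big)\sum_{(a,\sigma)\in A_k}\ \prod_{m=1}^n a(X_m) \tag{10}$$

for all $n\ge n_k$ and all $q\le k$ with $\theta\in F_q$.

Indeed, by Lemma 4 and compactness there is a $\kappa>0$ such that $\sum_i\theta(i)\log a(i)$ falls short of its maximum over $A_k$ by at least $3\kappa$ whenever $q\le k$, $\theta\in F_q$ and $\sigma\notin F_q$. The functions $\log a$ are bounded and finite in number. By Hoeffding's inequality, $n_k$ can be chosen, free of $\theta$, so that with probability at least $1-2^{-k}$ their sample means are all within $\kappa$ of their expectations for every $n\ge n_k$. Each product with $\sigma\notin F_q$ is then at most $e^{-\kappa n}$ times the total. Increasing $n_k$ if necessary gives (10).

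*The schedule.* Integers $b_1<z_1<b_2<z_2<\cdots$ and $m_k$ are chosen next, with $b_k>\ell_k$. Let $\rho_k$ be the first $n$ with $X_n>b_k$. It is required that, for every $\theta\in K_k$,

$$n_{k+1}<\rho_k\le m_k\quad\text{and}\quad X_{\rho_k}\ne z_k, \tag{11}$$

except on a set of $\theta^\infty$-probability at most $3\cdot2^{-k}$. The three ways to fail have probabilities at most
$$n_{k+1}\,\theta(>b_k),\qquad[1-\theta(>b_k)]^{m_k},\qquad\theta(z_k)/\theta(>b_k).$$
On the compact set $K_k$, the tail $\theta(>b)$ tends to zero uniformly as $b\to\infty$, and it is bounded away from zero for fixed $b$. So it suffices to take $b_k$ large, and then $m_k$ and $z_k$ large.

For $(a,\sigma)\in A_k$, define a probability $\lambda_{k,a}$ by
$$\lambda_{k,a}(i)=\begin{cases}a(i)&\text{for } i\le\ell_k,\\ a(\ell_k+1)/(b_k-\ell_k)&\text{for }\ell_k<i\le b_k.\end{cases}$$
The remaining mass, which is positive by (6), is put at $z_k$.

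Let $\mathcal X_k$ be the finite set of strings with length at most $m_k$ and entries at most $b_k$. For $x\in\mathcal X_k$, the likelihood $\lambda_{k,a}^\infty(x)$ is $\prod_m a(x_m)$ times a positive factor which does not depend on $a$. Let $p_k\in(0,1]$ be the least of these likelihoods, over $\mathcal X_k$ and $A_k$.

*The prior.* Define weights by $w_{k+1}=w_kp_k/(2k)$ and $\sum_kw_k=1$. Then

$$\sum_{j>k}w_j\le w_kp_k/k. \tag{12}$$

Choose a strictly positive finite measure $\gamma$ on $I$ such that

$$\gamma(i)\le w_kp_k/k\qquad\text{whenever } k\ge2\text{ and } i>b_{k-1}. \tag{13}$$

This is possible because each $i$ is subject to only finitely many constraints.

Let $D_{k,a}=D(R_k\lambda_{k,a}+\gamma)$, and let $N_{k,a}$ be the set of $\lambda$ with $|\lambda(i)-a(i)|<1/k$ for all $i\le k$. As $R_k\to\infty$, the prior $D_{k,a}$ tends to point mass at $\lambda_{k,a}$, which lies in the open set $N_{k,a}$. Fix $R_k\ge1$ so large that, for all $(a,\sigma)\in A_k$ and $x\in\mathcal X_k$,

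$$\Big(1-\frac1k\Big)\lambda_{k,a}^\infty(x)\le\int_{N_{k,a}}\lambda^\infty(x)\,D_{k,a}(d\lambda)\le P_{D_{k,a}}(x)\le\Big(1+\frac1k\Big)\lambda_{k,a}^\infty(x). \tag{14}$$

Let $\mu_k$ be the average of the $D_{k,a}$ over $(a,\sigma)\in A_k$. The prior is $\mu=\sum_kw_k\mu_k$.

*The posterior.* Fix $\theta\in S$. Almost surely, the $\rho_k$ are finite, nondecreasing, and tend to infinity. By the Borel–Cantelli lemma, (10) and (11) almost surely hold for all large $k$. Fix such a sample sequence.

For large $n$, define $k=k(n)$ by $\rho_{k-1}\le n<\rho_k$, so $k(n)\to\infty$. By (11), $n_k<n<m_k$, and $x=(X_1,\dots,X_n)$ lies in $\mathcal X_k$. Let $Q$ be the average of $\lambda_{k,a}^\infty(x)$ over $A_k$. Then $Q\ge p_k$.

The earlier components are negligible. The sample contains $i=X_{\rho_{k-1}}$, which exceeds $b_{k-1}$ and differs from $z_{k-1}$. So $\lambda_{j,a}(i)=0$ for all $j<k$. By the formula for the mean of a Dirichlet, and by (13),
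$$P_{\mu_j}(x)\le\int\lambda(i)\,\mu_j(d\lambda)\le\gamma(i)\le w_kQ/k\qquad\text{for } j<k.$$
By (12), the later components contribute at most $w_kQ/k$ to $P_\mu(x)$. With (14), this gives

$$P_\mu(x)\le(1+3/k)\,w_kQ. \tag{15}$$

Now fix $r$ and $\varepsilon>0$. Take a box $B$ containing $T\theta$, defined by $r$ intervals of length less than $\varepsilon$, and take $q$ from (9). Let $n$ be so large that $k\ge\max(q,r)$. Let $N$ be the union of the $N_{k,a}$ over the pairs $(a,\sigma)\in A_k$ with $\sigma\in F_q$. By (14) and (10),
$$\int_N\lambda^\infty(x)\,\mu(d\lambda)\ge(1-1/k)^2\,w_kQ.$$
Dividing by (15),
$$\mu^{(n)}(N)\ge\frac{(1-1/k)^2}{1+3/k}\to1.$$
If $\sigma\in F_q$, then $T\sigma\in B$. By (7), every $\lambda\in N$ therefore has $|\lambda(i)-T\theta(i)|<\varepsilon+2/k$ for $i\le r$. Since $r$ and $\varepsilon$ were arbitrary, $\mu^{(n)}\to\delta_{T\theta}$. □

## 5. A conditioned tail-free prior.

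This section proves Proposition 4. Let $\nu$ be tail-free, with the $i$th cut $C_i$ distributed as beta$(1,i)$. Put
$$\xi_i=-\log(1-C_i),\qquad W=\sum_i2^{-i}\xi_i.$$
Let $\nu_1$ be $\nu$ conditioned on $\{W>1\}$. Let $\nu_0$ be $\nu$ with the first cut replaced by zero. The prior is
$$\mu=\tfrac12\nu_0+\tfrac12\nu_1.$$
It charges every nonempty open set, because the event $\{\xi_{k+1}>2^{k+1}\}$ implies $W>1$ and is independent of the first $k$ cuts.

Let $y_i$ and $N_i$ be the numbers of observations, among the first $n$, which equal $i$ and exceed $i$ respectively. Under $\nu^{(n)}$ the cuts are independent, and $C_i$ is beta$(1+y_i,\,i+N_i)$.

If $\theta$ has finite support, $\mu$ is consistent at $\theta$ by Schwartz's theorem. Suppose the support is infinite. If $\theta(1)=0$, the sample $x$ has $P_\nu(x)=P_{\nu_0}(x)/(n+1)$. Since $\nu_1$ is bounded by a multiple of $\nu$, the posterior weight of $\nu_0$ tends to one. Also $\nu_0^{(n)}\to\delta_\theta$, by the form of the beta posteriors. So $\mu$ is again consistent at $\theta$.

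From here on, $\theta$ has infinite support and $\theta(1)>0$. Then $\nu_0$ is eventually ruled out, and $\mu^{(n)}$ is $\nu^{(n)}$ conditioned on $\{W>1\}$. The conditioning will be handled by exponential tilting.

Put $s_n=\min_i2^i(i+N_i)/n$. For $0\le s<s_n$, let
$$a_i=i+N_i-ns2^{-i}>0.$$
The function $e^{nsW}$ is $\nu^{(n)}$-integrable, because its $i$th factor has finite mean, equal to $i/(i-ns2^{-i})$ for all large $i$. Let $Q_{n,s}$ have density proportional to $e^{nsW}$ relative to $\nu^{(n)}$. Under $Q_{n,s}$, the cuts are independent and $C_i$ is beta$(1+y_i,a_i)$. The mean of $W$ is
$$m_n(s)=\sum_i2^{-i}\sum_{r=0}^{y_i}\frac1{a_i+r}.$$
This is continuous and increasing in $s$, and tends to infinity as $s\uparrow s_n$. Let $t_n$ solve $m_n(t_n)=1$, with $t_n=0$ if $m_n(0)\ge1$.

The limiting quantities are $s^*=\inf_i2^i\theta(>i)$ and
$$m(s)=\sum_i2^{-i}\log\frac{\theta(\ge i)-s2^{-i}}{\theta(>i)-s2^{-i}}\qquad\text{for } 0<s<s^*.$$
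The function $m$ is finite and strictly increasing. Let $t$ be the supremum of the $s\in(0,s^*)$ with $m(s)<1$, or $0$ if there are none.

The next lemma shows that the tilt settles down.

**LEMMA 5.** *Almost surely, $t_n\to t$.*

PROOF. Fix $0<\varepsilon<1$. Since $1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon)$, the process $\exp\{\varepsilon[(1-\varepsilon)n\theta(>i)-N_i]\}$ is a supermartingale in $n$. By the maximal inequality,

$$i+N_i\ge1+(1-\varepsilon)\,n\,\theta(>i) \tag{16}$$

for all $n$, except with probability at most $e^{-\varepsilon(i-1)}$. Use the Borel–Cantelli lemma for large $i$, and the strong law for the others. Almost surely, once $n$ is large, (16) holds for all $i$. Thus $\liminf s_n\ge s^*$. The strong law gives $\limsup s_n\le s^*$.

Let $0<s<s^*$, and choose $\varepsilon$ so that $c=(1-\varepsilon)s^*-s>0$. By (16), $a_i\ge1+cn2^{-i}$. The inner sum in $m_n(s)$ is then at most
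$$\log\Big(1+\frac{y_i+1}{a_i-1}\Big)\le\log(1+2^{i+1}/c).$$
By dominated convergence, $m_n(s)\to m(s)$.

If $0<s<t$, then $m(s)<1$, so eventually $t_n>s$. If $t<s<s^*$, then $m(s)>1$, so eventually $t_n<s$. If $t=s^*$, the upper bound comes from $t_n<s_n$. □

Write $Q_n=Q_{n,t_n}$. The next lemma shows that conditioning and tilting agree on an exponential scale. It uses three facts about log-concave laws on the line:

- They are preserved by independent sums and weak limits (Saumard and Wellner, 2014).
- Their survival functions are log-concave (same source).
- When they have a density, they put mass at least $1/e$ on each side of the mean (Lovász and Vempala, 2007).

**LEMMA 6.** *Almost surely, $\mu^{(n)}(E)\le e^{o(n)}Q_n(E)$, uniformly over Borel sets $E$.*

PROOF. Relative to $Q_n$, the posterior has density proportional to $e^{-nt_n(W-1)}1\{W>1\}$. This function is at most one. It suffices to show that its $Q_n$-integral is at least $e^{-o(n)}$.

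Under $Q_n$, the density of $\xi_i$ is proportional to $e^{-a_i\xi}(1-e^{-\xi})^{y_i}$, which is log-concave. So $W$ has a log-concave density. Let $H(w)=Q_n\{W>w\}$.

If $t_n=0$, the mean of $W$ is at least one, and the integral is $H(1)\ge1/e$.

If $t_n>0$, the mean is one, and $1/e\le H(1)\le1-1/e$. Since $H$ is log-concave and $H(0)=1$, it follows that $H(1+\varepsilon)\le H(1)^{1+\varepsilon}$ for every $\varepsilon>0$. The integral is therefore at least
$$e^{-nt_n\varepsilon}[H(1)-H(1+\varepsilon)]\ge e^{-nt_n\varepsilon}\,e^{-1}\,[1-(1-1/e)^\varepsilon].$$
The $t_n$ are bounded, and $\varepsilon$ is arbitrary. □

Proposition 4 can now be proved. The numbers $\theta(\ge i)-t2^{-i}$ are positive. For $i=1$, the number is at least $\theta(1)$. For $i\ge2$, it is at least $\frac12\theta(\ge i)$, because $t\le2^{i-1}\theta(\ge i)$. By Lemma 5, the two beta parameters of $C_i$ under $Q_n$ have a sum which grows linearly in $n$, and the mean of $C_i$ tends to
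$$c_i=\frac{\theta(i)}{\theta(\ge i)-t2^{-i}}.$$

A beta$(a,b)$ variable differs from its mean by more than $\varepsilon$ with probability at most $2\exp\{-2(a+b)\varepsilon^2\}$; see Marchal and Arbel (2017). So $Q_n\{|C_i-c_i|>\varepsilon\}$ is exponentially small. By Lemma 6,
$$\mu^{(n)}\{|C_i-c_i|>\varepsilon\}\to0.$$
Each $c_i$ lies between the $i$th cut of $\theta$ and one. Hence $\prod_i(1-c_i)=0$, and $\phi(i)=c_i\prod_{j<i}(1-c_j)$ defines a probability. Thus $\mu^{(n)}\to\delta_\phi$ almost surely.

For $\theta=G_{1/2}$, one finds $s^*=1$ and $m(s)=\log[(2-s)/(1-s)]$. So $m(t)=1$, and $1-c_i=(1-t)/(2-t)=1/e$ for all $i$. That is, $\phi=G_{1/e}$. □

REMARK. The σ-compactness in Proposition 3 cannot simply be dropped, as the category argument of Freedman (1965) shows. For any prior, let $f_n(\theta)$ be the $\theta^\infty$-expectation of $\int\|\lambda-\theta\|_1\,\mu^{(n)}(d\lambda)$. This is continuous on $\Lambda$, and tends to zero when $\theta$ has finite support. So $\liminf f_n=0$ on a dense $G_\delta$. Any $T$ realized on all of $\Lambda_+$ must therefore be the identity on a dense $G_\delta$. This excludes constant maps, although they are continuous and monotone. The maps which can be realized on all of $\Lambda_+$ are not characterized here. Nor is it settled whether conditions (A) and (B) can be omitted from Proposition 3.

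## References

[1] BARILETTO, N. and WALKER, S. G. (2025). On a necessary condition for posterior inconsistency. arXiv:2510.18126.

[2] BERK, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.* **37** 51–58.

[3] BROWN, L. D. (1986). *Fundamentals of Statistical Exponential Families.* IMS, Hayward.

[4] DARJI, U. B. and EVANS, M. J. (1995). Recovering Baire 1 functions. *Mathematika* **42** 43–48.

[5] DIACONIS, P. and FREEDMAN, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14** 1–26.

[6] DOOB, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications.* CNRS, Paris.

[7] FREEDMAN, D. (1963). On the asymptotic behavior of Bayes' estimates in the discrete case. *Ann. Math. Statist.* **34** 1386–1403.

[8] FREEDMAN, D. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* **36** 454–456.

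[9] FREEDMAN, D. and DIACONIS, P. (1983). On inconsistent Bayes estimates in the discrete case. *Ann. Statist.* **11** 1109–1118.

[10] LINERO, A. R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.

[11] LOVÁSZ, L. and VEMPALA, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30** 307–358.

[12] MARCHAL, O. and ARBEL, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electron. Commun. Probab.* **22**, no. 54.

[13] MONTANARI, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* **19** 385–403.

[14] ROCKAFELLAR, R. T. (1970). *Convex Analysis.* Princeton University Press.

[15] SAUMARD, A. and WELLNER, J. A. (2014). Log-concavity and strong log-concavity: a review. *Statist. Surv.* **8** 45–114.

[16] SCHWARTZ, L. (1965). On Bayes procedures. *Z. Wahrsch. verw. Gebiete* **4** 10–26.
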